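# A Short Convergence Proof for the Relaxed-Inertial Proximal Point Algorithm for Strongly Quasiconvex Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the two convergence theorems of Grad, Lara and Marcavillaca for the relaxed-inertial proximal point algorithm. The setting is theirs: an equilibrium problem on an affine subspace of $\mathbb R^n$, whose bifunction is suitably semicontinuous, pseudomonotone, of Lipschitz type and strongly quasiconvex in its second variable. Under their conditions on the parameters, the proximal and relaxation steps together reduce the distance to the solution by a fixed factor. Consequently, the iterates converge to the solution if and only if the inertial terms tend to zero. Under their additional condition on the inertial parameters, the convergence is linear.

**Keywords:** Proximal point algorithms; inertial algorithms; equilibrium problems; strong quasiconvexity; linear convergence

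## 1 Introduction

Given a nonempty closed convex set $K\subseteq\mathbb R^n$ and a bifunction $f:K\times K\to\mathbb R$, the *equilibrium problem* asks to

$$\text{find } \bar x\in K:\quad f(\bar x,y)\ge 0,\quad \forall y\in K. \tag{EP}$$

We are concerned with the case where each $f(x,\cdot)$ is strongly quasiconvex in the sense of Polyak [12], and thus possibly nonconvex.

Lara [8] analyzed the proximal point algorithm for minimizing such functions, and Iusem and Lara [7] carried it over to (EP). Grad, Lara and Marcavillaca [4] then added inertia and relaxation. Their main theorem [4, Theorem 11] states that the iterates converge to the solution when the inertial terms satisfy a summability condition. A second one [4, Theorem 18] derives that condition from a rule for the parameters. The proof of the main theorem starts from a proximal inequality of [8] and splits into two cases. It continues with a lemma of Alvarez and Attouch [1] on real sequences, a second proximal estimate that identifies the cluster points, and Opial's lemma. The existence of a solution is taken from [7].

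The closest later work we know is that of Després and Pischke [3], who treat the algorithm on Hadamard manifolds. Their analysis, based on the same proximal inequality and on quasi-Fejér monotonicity, avoids compactness arguments, removes the joint lower semicontinuity of $f$, and gives sublinear rates. For these rates the proximal parameters must stay uniformly away from one of the two ends of their interval, and the two alternatives are treated separately. Rates under the original condition of [4], and the extension to the closed interval, are left open in [3, Section 4.1]. The existence of a solution is taken from [2], where it rests on a KKM lemma.

Our contribution is to derive both theorems of [4] from one contraction estimate, Proposition 4. If $z$ is a proximal point of $f(y,\cdot)$, the earlier proofs use the strong quasiconvexity of $f(y,\cdot)$, which brings in the unknown quantity $\max\{f(y,z),f(y,\bar x)\}$. We apply the Lipschitz-type condition first and use the strong quasiconvexity of $f(z,\cdot)$ instead. The maximum that then appears is

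$$\max\{f(z,z),f(z,\bar x)\}=0.$$

No cases arise, and the main theorem reduces to a recursion $a_{k+1}\le qa_k+b_k$ with $q<1$ and $b_k\to0$. The argument covers the whole closed interval of proximal parameters at once. We also prove directly that a solution exists, so no result of the works above is assumed.

Contraction estimates for the proximal step are known when $f(x,\cdot)$ is convex and $f$ is strongly monotone, see Muu and Quoc [11] and [10, Theorem 1]. Hieu [6] obtained a linear rate for an inertial method in the convex, strongly pseudomonotone case. We follow the same general strategy without assuming convexity or a strong form of monotonicity.

Section 2 collects the definitions and one elementary lemma. Section 3 states the algorithm and contains the proofs of the two theorems, and Section 4 concludes.

## 2 Preliminaries and Basic Definitions

Throughout, $\|\cdot\|$ is the Euclidean norm. For all $u,v\in\mathbb R^n$ and $s\in\mathbb R$,

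$$\|(1-s)u+sv\|^2=(1-s)\|u\|^2+s\|v\|^2-s(1-s)\|u-v\|^2. \tag{2.1}$$

Let $K\subseteq \mathbb R^n$ be nonempty, closed and convex. A function $h:K\to\mathbb R$ is *strongly quasiconvex* with modulus $\gamma>0$ if

$$h((1-\lambda)u+\lambda v)\le\max\{h(u),h(v)\}-\lambda(1-\lambda)\frac\gamma2\|u-v\|^2,\quad\forall u,v\in K,\ \forall\lambda\in[0,1]. \tag{2.2}$$

A bifunction $f$ is *pseudomonotone* on $K$ if, for all $x,y\in K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

The following lemma is known (see [8] and the survey [5]). We include its proof for completeness.

**Lemma 1** *A lower semicontinuous function $h:K\to\mathbb R$ that is strongly quasiconvex with modulus $\gamma>0$ attains its minimum, and any minimizer $u$ satisfies*

$$h(w)-h(u)\ge\frac\gamma8\|w-u\|^2,\quad\forall w\in K. \tag{2.3}$$

**Proof.** Fix $a\in K$ and let $m$ be the minimum of $h$ on the compact set $\{x\in K:\|x-a\|\le1\}$. If $h(x)\le h(a)$ and $r:=\|x-a\|>1$, then (2.2) with $\lambda=1/r$ gives

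$$m\le h\big(a+(x-a)/r\big)\le h(a)-\frac\gamma2(r-1).$$

So the closed set $\{x\in K:h(x)\le h(a)\}$ is bounded, and $h$ attains its minimum. For a minimizer $u$, (2.2) gives $h(u)\le h((u+w)/2)\le h(w)-\frac\gamma8\|w-u\|^2$. ■

## 3 The Relaxed-Inertial Proximal Point Algorithm

From now on $K$ is a nonempty affine subspace of $\mathbb R^n$, as in [4], and $S(K,f)$ is the solution set of (EP). We keep the labels of [4] for the assumptions on $f$:

- (A1) $f(\cdot,y)$ is upper semicontinuous for every $y\in K$;
- (A1′) $f(x,\cdot)$ is lower semicontinuous for every $x\in K$;
- (A2) $f$ is pseudomonotone on $K$;
- (A4) there is $\gamma>0$ such that every $f(x,\cdot)$, $x\in K$, is strongly quasiconvex with modulus $\gamma$;
- (A5) there is $\eta>0$ such that the Lipschitz-type condition of Mastroeni [9] holds:
$$f(x,z)-f(x,y)-f(y,z)\le\eta\big(\|x-y\|^2+\|y-z\|^2\big),\quad\forall x,y,z\in K.$$

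Assumption (A3) of [4], the joint lower semicontinuity of $f$, is replaced by its consequence (A1′). Taking $x=y=z$ in (A5) gives $f(x,x)\ge0$, so by (A2)

$$f(x,x)=0,\quad\forall x\in K.$$

---

**Algorithm 1** (cf. [4]) Take $x^{-1},x^0\in K$ and $\alpha,\rho\in[0,1[$. For $k\ge0$, choose $\alpha_k\in[0,\alpha]$, $\beta_k>0$ and $\rho_k\in[1-\rho,1+\rho]$, and compute

$$y^k=x^k+\alpha_k(x^k-x^{k-1}), \tag{3.1}$$

$$z^k\in\operatorname*{argmin}_{x\in K}\Big\{f(y^k,x)+\frac1{2\beta_k}\|x-y^k\|^2\Big\}, \tag{3.2}$$

$$x^{k+1}=(1-\rho_k)y^k+\rho_kz^k. \tag{3.3}$$

---

The iterates stay in $K$ because $K$ is affine. The minimum in (3.2) is attained because $f(y^k,\cdot)$ is lower semicontinuous and, by Lemma 1, bounded below. We require that, for some $\epsilon>0$,

- (C1′) $\gamma>8\eta$ and $\dfrac1{\gamma-8\eta}\le\beta_k\le\epsilon\le\dfrac1{4\eta}$ for every $k\ge0$;
- (C2) $\rho\le1-4\eta\epsilon$.

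**Remark 2** Condition (C1) of [4] reads $1/(\gamma-8\eta)<\beta_k<\epsilon\le1/(4\eta)$. The positivity of $\gamma-8\eta$ is implicit in it (see [4, Remark 7(i)] and [3, Section 3]), so (C1) implies (C1′). Without this positivity convergence can fail. Take $K=\mathbb R$, $f(x,y)=(y^2-x^2)/2$, $\gamma=\eta=1$, $\alpha=\rho=0$, $\epsilon=1/4$ and $\beta_k=2^{-k-3}$. Then $x^{k+1}=x^k/(1+\beta_k)$, which does not tend to the solution $0$ if $x^0\neq0$.

The next statement is a special case of [7, Proposition 3.1]. It is classical that the solutions of (EP) are the fixed points of $x\mapsto\operatorname{argmin}_Kf(x,\cdot)$ (see [10]). Under our assumptions it suffices to iterate this map.

**Proposition 3** *If (Ai) with $i=1,1',2,4,5$ hold and $\gamma>8\eta$, then $S(K,f)$ is a singleton.*

**Proof.** Take $u^0\in K$ and let $u^{j+1}$ minimize $f(u^j,\cdot)$ on $K$. By (A5) and (2.3), for every $w\in K$,

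$$\begin{aligned}
f(u^{j+1},w)&\ge f(u^j,w)-f(u^j,u^{j+1})-\eta\|w-u^{j+1}\|^2-\eta\|u^{j+1}-u^j\|^2\\
&\ge-\eta\|u^{j+1}-u^j\|^2.
\end{aligned}\tag{3.4}$$

Applying (2.3) to $f(u^{j+1},\cdot)$, which vanishes at $u^{j+1}$, and then (3.4), we get

$$\frac\gamma8\|u^{j+2}-u^{j+1}\|^2\le-f(u^{j+1},u^{j+2})\le\eta\|u^{j+1}-u^j\|^2.$$

As $8\eta<\gamma$, the steps decrease geometrically, so $\{u^j\}_j$ converges to some $\bar x\in K$. By (A1) and (3.4), $f(\bar x,w)\ge\limsup_jf(u^{j+1},w)\ge0$ for all $w\in K$, that is, $\bar x\in S(K,f)$.

In particular, $\bar x$ minimizes $f(\bar x,\cdot)$. For any solution $x'$, (2.3) and (A2) therefore give $\frac\gamma8\|x'-\bar x\|^2\le f(\bar x,x')\le0$. ■

### 3.1 Convergence Analysis

Under (C1′) and (C2), set

$$\sigma:=\frac{(1-\rho)\eta^2}{\gamma^2}\in\,]0,1[,\qquad \xi:=\frac{1-4\eta\epsilon-\rho}{1+\rho}\in[0,1[.$$

Both theorems rest on the following estimate.

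**Proposition 4** *Let $K$ be an affine subspace, suppose that (Ai) with $i=1,1',2,4,5$, (C1′) and (C2) hold, and let $\{\bar x\}=S(K,f)$. Then, for every $k\ge0$, the iterates of Algorithm 1 satisfy $\|z^k-\bar x\|\le\|y^k-\bar x\|$ and*

$$\|x^{k+1}-\bar x\|^2+\xi\|x^{k+1}-y^k\|^2\le(1-\sigma)\|y^k-\bar x\|^2. \tag{3.5}$$

**Proof.** After a translation we may assume $\bar x=0$. Write $y,z,\beta$ for $y^k,z^k,\beta_k$, and put $t:=\eta\beta$. By (C1′),

$$\eta/\gamma\le t\le\eta\epsilon\le1/4,\qquad \beta\gamma\ge1+8t.$$

Let $\lambda\in\,]0,1]$ and $w:=(1-\lambda)z\in K$. Since $f(z,z)=0$ and, by (A2), $f(z,0)\le0$, assumption (A4) gives

$$f(z,w)\le-\lambda(1-\lambda)\frac\gamma2\|z\|^2.$$

Comparing $z$ with $w$ in (3.2), and then using (A5) and this bound, we obtain

$$\begin{aligned}
\|z-y\|^2-\|w-y\|^2&\le2\beta\big(f(y,w)-f(y,z)\big)\\
&\le2t\|z-y\|^2+2t\lambda^2\|z\|^2-\lambda(1-\lambda)\beta\gamma\|z\|^2.
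\end{aligned}$$

By (2.1), the left-hand side equals $\lambda\big(\|z-y\|^2+(1-\lambda)\|z\|^2-\|y\|^2\big)$. Dividing by $\lambda$ yields

$$\Big(1-\frac{2t}\lambda\Big)\|z-y\|^2+\Big((1-\lambda)(1+\beta\gamma)-2t\lambda\Big)\|z\|^2\le\|y\|^2. \tag{3.6}$$

Choose $\lambda=(1+t)/2$. Since $1+\beta\gamma\ge2+8t$ and $t\le1/4$, the two coefficients satisfy

$$1-\frac{2t}\lambda=1-4t+\frac{4t^2}{1+t}\ge1-4t+2t^2,$$

$$(1-\lambda)(1+\beta\gamma)-2t\lambda\ge1+2t-5t^2\ge1+2t^2.$$

As $2\|z-y\|^2+2\|z\|^2\ge\|y\|^2$, it follows from (3.6) that

$$\|z\|^2+(1-4t)\|z-y\|^2\le(1-t^2)\|y\|^2. \tag{3.7}$$

In particular, $\|z\|\le\|y\|$. Finally, (2.1), (3.7) and $x^{k+1}-y=\rho_k(z-y)$ give

$$\begin{aligned}
\|x^{k+1}\|^2&=(1-\rho_k)\|y\|^2+\rho_k\|z\|^2-\rho_k(1-\rho_k)\|z-y\|^2\\
&\le(1-\rho_kt^2)\|y\|^2-\frac{2-4t-\rho_k}{\rho_k}\|x^{k+1}-y\|^2.
\end{aligned}$$

This proves (3.5), because $\rho_kt^2\ge\sigma$ and $(2-4t-\rho_k)/\rho_k\ge\xi$. ■

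We can now prove the main theorem, which contains [4, Theorem 11].

**Theorem 5** *Let $K$ be an affine subspace, suppose that (Ai) with $i=1,1',2,4,5$, (C1′) and (C2) hold, and let $\{x^k\}_k$, $\{y^k\}_k$, $\{z^k\}_k$ be generated by Algorithm 1. Assume that*

$$\alpha_k\|x^k-x^{k-1}\|\to0, \tag{3.8}$$

*as is the case when $\sum_{k\ge0}\alpha_k\|x^k-x^{k-1}\|^2<+\infty$. Then the three sequences converge to the unique solution $\bar x$ of (EP). In particular,*

$$\lim_{k\to\infty}\|x^k-\bar x\|=\lim_{k\to\infty}\|x^{k+1}-y^k\|=\lim_{k\to\infty}\|z^k-y^k\|=0.$$

*Conversely, (3.8) holds whenever $\{x^k\}_k$ converges.*

**Proof.** Put $q:=\sqrt{1-\sigma}<1$, $a_k:=\|x^k-\bar x\|$ and $b_k:=\alpha_k\|x^k-x^{k-1}\|$. The summability condition implies (3.8) because $b_k^2\le\alpha_k\|x^k-x^{k-1}\|^2$. By (3.5) and (3.1),

$$a_{k+1}\le q\|y^k-\bar x\|\le qa_k+b_k,$$

and hence

$$a_k\le q^{k-m}a_m+\frac1{1-q}\sup_{j\ge m}b_j,\quad\forall k\ge m\ge0.$$

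Letting $k\to\infty$ and then $m\to\infty$ shows that $a_k\to0$. Thus $\|z^k-\bar x\|\le\|y^k-\bar x\|\le a_k+b_k\to0$ as well. The converse holds because $\alpha_k<1$. ■

**Remark 6** (i) In [4] the algorithm stops when $z^k=y^k$. In that event (3.7) forces $y^k=\bar x$, so the stopping rule is justified too.

(ii) For $\lambda=1/2$, the first coefficient in (3.6) is $1-4t$, which the relaxation step may use up entirely, while the second is at least $1+3t$. Raising $\lambda$ slightly leaves a surplus in both. This is why the extreme case $\xi=0$ needs no separate treatment.

### 3.2 Sufficient Conditions

The following condition from [4] involves only the parameters:

- (C3) $\xi>0$, the sequence $\{\alpha_k\}_k$ is nondecreasing, and $\alpha<\xi/(2+\xi)$.

The next statement contains [4, Theorem 18]. As there, the proof uses an energy of the type introduced by Alvarez and Attouch [1]. The factor $1-\sigma$ in (3.5) makes this energy decay geometrically.

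**Theorem 7** *Let $K$ be an affine subspace, suppose that (Ai) with $i=1,1',2,4,5$, (C1′), (C2) and (C3) hold, and let $\{\bar x\}=S(K,f)$. Put $c:=\min\{\sigma,\ \xi-(2+\xi)\alpha\}>0$. Then the iterates of Algorithm 1 satisfy*

$$\|x^k-\bar x\|^2\le\frac{3\big(\|x^0-\bar x\|^2+\|x^0-x^{-1}\|^2\big)}{(1+c)^k},\quad\forall k\ge0. \tag{3.9}$$

*Consequently, $\sum_{k\ge1}\|x^k-x^{k-1}\|^2<+\infty$, and $\{x^k\}_k$, $\{y^k\}_k$, $\{z^k\}_k$ converge R-linearly to $\bar x$.*

**Proof.** Set $\varphi_k:=\|x^k-\bar x\|^2$, $d_k:=\|x^k-x^{k-1}\|^2$ and

$$\mu_k:=\varphi_k-\alpha_k\varphi_{k-1}+2\alpha_kd_k.$$

Since $\varphi_{k-1}\le2\varphi_k+2d_k$ and $\alpha_k<\xi/(2+\xi)<1/3$, we have

$$\varphi_k/3\le\mu_k\le\varphi_k+d_k. \tag{3.10}$$

From (3.1), using (2.1) for the first line and $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$ for the second,

$$\begin{aligned}
\|y^k-\bar x\|^2&=(1+\alpha_k)\varphi_k-\alpha_k\varphi_{k-1}+\alpha_k(1+\alpha_k)d_k,\\
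\|x^{k+1}-y^k\|^2&\ge(1-\alpha_k)d_{k+1}-\alpha_k(1-\alpha_k)d_k.
\end{aligned}$$

Multiplying (3.5) by $1+\sigma$ shows that $(1+\sigma)\varphi_{k+1}+\xi\|x^{k+1}-y^k\|^2\le\|y^k-\bar x\|^2$. We insert the two relations above and use $\alpha_k(1+\alpha_k)+\xi\alpha_k(1-\alpha_k)\le2\alpha_k$ to get

$$(1+\sigma)\varphi_{k+1}-\alpha_k\varphi_k+\xi(1-\alpha_k)d_{k+1}\le\mu_k.$$

Because $\alpha_k\le\alpha_{k+1}\le\alpha$, the left-hand side is at least

$$\mu_{k+1}+\sigma\varphi_{k+1}+\big(\xi-(2+\xi)\alpha\big)d_{k+1},$$

which is at least $(1+c)\mu_{k+1}$ by (3.10). So $\mu_k\le(1+c)^{-k}\mu_0$, and (3.10) gives (3.9). The remaining claims follow from (3.9), (3.1) and $\|z^k-\bar x\|\le\|y^k-\bar x\|$. ■

## 4 Conclusions

Under the hypotheses of [4], the proximal and relaxation steps contract towards the solution. This follows from a single comparison in the proximal subproblem, once strong quasiconvexity is applied to $f(z^k,\cdot)$. Inertia then acts as an additive error, and the main theorem of [4] follows from a geometric series. The same estimate admits both endpoints of the range of proximal parameters, replaces the summability hypothesis by the necessary and sufficient condition (3.8), and gives a linear rate under (C3). We have not optimized the constants, and we do not treat the manifold setting of [3].
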